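# Recovering Quadratic Tensors with Dimension-Free Width and Near-Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a $d\times d\times d$ quadratic tensor by non-convex least squares over factors with $R$ columns. Zhang, Sharan, Charikar and Liang proved that every local minimum has normalized mean squared error $O(\varepsilon)$, given $m\gtrsim d\log(d)/\varepsilon^2$ samples and width $R\gtrsim\sqrt m$. They asked whether a width polynomial in the true rank $r$ is enough.

For the same objective and under the same assumption, we show that $m\gtrsim d\log(1/\varepsilon)/\varepsilon$ and $R\gtrsim 1/\varepsilon$ suffice. This width is optimal among bounds that do not depend on $r$. The sample size is within one logarithm of the information-theoretic limit, and the logarithm cannot be removed from our theorem. We also answer their question. At their sample size, every quadratic tensor is recovered by all local minima of the pairwise interaction objective once $R\gtrsim r\log^2(1/\varepsilon)$. Both results extend to approximate second-order stationary points, and neither needs a random perturbation of the objective.

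## 1 Introduction

Data on triples, such as (user, item, tag) or (entity, relation, entity), form a third-order tensor of which few entries are observed. Many successful predictors for the other entries are *quadratic*: each index receives an embedding vector, and an entry is a fixed linear combination of inner products among its three embeddings. The pairwise interaction model [RS10] and the translational embedding model [BUG+13] both have this form. They are usually fitted by local search on a non-convex objective, so one wants to know when every local minimum predicts well.

Zhang, Sharan, Charikar and Liang [ZSCL19] gave the first such guarantee, and we know of no later improvement. Suppose the true embeddings have dimension $r$ and squared norm at most $\alpha$. They show that all local minima have mean squared error $O(\alpha^2\varepsilon)$ if
$$m\gtrsim \frac{d\log d}{\varepsilon^2}\qquad\text{and}\qquad R\ge\sqrt{2m+2d}.$$
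Here $m$ is the number of observed entries, and the *width* $R$ is the dimension of the fitted embeddings. The fitted model therefore has more than $d^{3/2}$ parameters, even when $r=1$. Whether $R=\tilde O(\mathrm{poly}(r))$ suffices is left open in [ZSCL19], where it is related to a question on matrix rigidity.

**Main Results.** Let $\Omega$ be a uniformly random set of $m$ entries of the unknown tensor $T^\star$. Stack the fitted embeddings as the rows $u_i$ of $U\in\mathbb R^{3d\times R}$, and let $T_U$ be the tensor they define. The objective of [ZSCL19] is
$$f(U)=\frac1m\sum_{t\in\Omega}\big(T_U(t)-o_t\big)^2+\lambda_1\|U\|_F^2+\lambda_2\sum_{i=1}^{3d}\big(\|u_i\|-\sqrt\alpha\big)_+^4+\langle C,UU^\top\rangle, \tag{1}$$
where $o_t=T^\star(t)$ are the observations and $0\preceq C\preceq\lambda_1I$. Their proof needs $C$ to be random, whereas we may take $C=0$. We measure accuracy by
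$$\mathrm{err}(U)=d^{-3}\|T_U-T^\star\|_F^2 .$$

**Theorem 1.** *Let $T^\star$ be a quadratic tensor whose embeddings have squared norm at most $\alpha$. Let $0<\varepsilon\le 1/2$, $0\le\lambda_1\le\alpha\varepsilon/d$ and $\lambda_2\ge1$. If*
$$m\ge \frac{d\log(1/\varepsilon)}{\varepsilon}\qquad\text{and}\qquad R\ge\frac1\varepsilon,$$
*then with probability at least $1-e^{-d}$, every local minimum of $f$ has $\mathrm{err}(U)\lesssim\alpha^2\varepsilon$.*

When $r$ is small, the width can be made polylogarithmic in $1/\varepsilon$.

**Theorem 2.** *Let $T^\star$ and $\varepsilon$ be as above, with true embeddings of dimension $r$. Fit $T^\star$ by (1) using the pairwise interaction model and suitable regularization parameters. There is an absolute constant $c$ such that if*
$$m\ge \frac{c\,d\log(1/\varepsilon)}{\varepsilon^2}\qquad\text{and}\qquad R\ge c\,r\log^2(1/\varepsilon),$$
*then with probability at least $1-2e^{-d}$, every local minimum has $\mathrm{err}(U)\lesssim\alpha^2\varepsilon$.*

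In Theorem 2, $T^\star$ may come from any quadratic model, and that model need not be known. Its sample size is never of larger order than that of [ZSCL19], because $m\le d^3$ forces $\varepsilon\gtrsim1/d$ in their theorem.

The introduction of [ZSCL19] takes $\alpha=\mu r/d$ and asks for error $O(\eta/d^2)$. In that normalization the results compare as follows, up to constants.

| | Samples $m$ | Width $R$ |
|---|---|---|
| [ZSCL19] | $d\,\mu^4r^4\,\eta^{-2}\log d$ | $\mu^2r^2\,\eta^{-1}\sqrt{d\log d}$ |
| Theorem 1 | $d\,\mu^2r^2\,\eta^{-1}\log(\mu r/\eta)$ | $\mu^2r^2\,\eta^{-1}$ |
| Theorem 2 | $d\,\mu^4r^4\,\eta^{-2}\log(\mu r/\eta)$ | $r\log^2(\mu r/\eta)$ |

Our proofs bypass the rigidity question because they never show that local minima are global. We bound the value of $f$ at a local minimum directly, and then transfer that bound to the unobserved entries.

**Lower Bounds.** For $r\le d$, error $\alpha^2\varepsilon$ requires width of order at least $\min\{r,1/\varepsilon\}$. For $\varepsilon\gtrsim1/d$, every estimator needs on the order of $d/\varepsilon$ samples, even if $r=1$. Finally, when $\lambda_1=0$, there can be global minima of $f$ with error of order $\alpha^2(d/m)\log(m/d)$.

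**Notations.** We write $[d]=\{1,\dots,d\}$, and $a\lesssim b$ when $a\le cb$ for an absolute constant $c$. Logarithms are natural. For a function $g$ on $[d]^3$, its averages over $[d]^3$ and over $\Omega$ are $Pg$ and $P_\Omega g$. For a function $\phi$ on $[d]$, we put $\|\phi\|_{L_2}^2=\frac1d\sum_i\phi(i)^2$. We always assume $d\le m\le d^3$, and set
$$\rho=\frac dm\log\frac{em}{d}.$$

**Organization.** Section 2 defines the model and Section 3 discusses earlier work. Section 4 gives the full theorems and the analysis of local optimality. Section 5 proves the lower bounds and Section 6 lists open problems. The remaining proofs are in the appendices.

## 2 Preliminaries

Write $U=[X;Y;Z]$, where the three blocks have rows $x_i,y_j,z_k$. A triple $t=(i,j,k)$ involves rows $t_1=i$, $t_2=d+j$ and $t_3=2d+k$ of $U$. A quadratic model is specified by a symmetric kernel $K\in\mathbb R^{3\times3}$, normalized so that $|K_{ab}|\le1$. Define the sensing matrix $A_t$ and the tensor $T_U$ by
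$$\langle A_t,M\rangle=\sum_{a,b=1}^3K_{ab}M_{t_at_b},\qquad T_U(t)=\langle A_t,UU^\top\rangle .$$
Our only assumption is that $T^\star=T_{U^\star}$ for some $U^\star\in\mathbb R^{3d\times r}$ whose rows satisfy $\|u_i^\star\|^2\le\alpha$.

**Example 1.** The *pairwise kernel* has zero diagonal and all other entries $1/2$. It gives $T_U(i,j,k)=\langle x_i,y_j\rangle+\langle y_j,z_k\rangle+\langle x_i,z_k\rangle$.

**Example 2.** The kernel $K=ss^\top$ with $s=(1,1,-1)^\top$ gives the translational model $T_U(i,j,k)=\|x_i+y_j-z_k\|^2$.

**Scaling.** Divide $U$ and $U^\star$ by $\sqrt\alpha$, and divide $\lambda_1$, $C$ and the observations by $\alpha$. This divides $f$ and $\mathrm{err}$ by $\alpha^2$ and leaves $\lambda_2$ unchanged. We therefore take $\alpha=1$ in all proofs.

**Reduction to the pairwise kernel.** Given any kernel $K$ and true embeddings $x_i^\star,y_j^\star,z_k^\star$, with $\alpha=1$, put
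$$\begin{aligned}
x_i'&=(2K_{12}x_i^\star,\ 0,\ x_i^\star,\ K_{11}\|x_i^\star\|^2,\ 0,\ 1),\\
y_j'&=(y_j^\star,\ 2K_{23}y_j^\star,\ 0,\ 1,\ K_{22}\|y_j^\star\|^2,\ 0),\\
z_k'&=(0,\ z_k^\star,\ 2K_{13}z_k^\star,\ 0,\ 1,\ K_{33}\|z_k^\star\|^2).
\end{aligned}\tag{2}$$
Then $T^\star(i,j,k)=\langle x_i',y_j'\rangle+\langle y_j',z_k'\rangle+\langle x_i',z_k'\rangle$. So every quadratic tensor with parameters $(r,\alpha)$ is a pairwise interaction tensor with parameters $(3r+3,7\alpha)$.

## 3 Related Work

We begin with non-convex low-rank problems. The width $\sqrt m$ in [ZSCL19] comes from a dimension count for Burer–Monteiro factorizations [BVB16, DL18]. For global optimality in general semidefinite programs, that count is essentially tight [WW20].

Mei, Misiakiewicz, Montanari and Oliveira [MMMO17] showed that, for the Max-Cut relaxation, local optima of width $R$ are within relative error $O(1/R)$ of the optimum. We borrow their idea of testing the Hessian on a reference solution projected onto tangent spaces of spheres. Lemma 5 adapts it to a least squares loss with a soft row penalty.

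For matrix completion, benign landscapes are established in [GLM16, GJZ17] at the true rank, with sample sizes that depend on the condition number. Chen and Li [CL19] bound the error of local minima for positive semidefinite matrices without such assumptions. Recent over-parameterized guarantees [MZ26, McR26] require a lower isometry on low-rank matrices. That property fails for quadratic tensors even under full observation, since $T_U$ does not determine $UU^\top$.

We turn to sample complexity. Chen, Lyu, King and Xu [CLKX13] recover pairwise interaction tensors exactly by convex programming. They assume incoherent singular subspaces, which bounded embeddings do not imply. In the matrix case our assumption is a bound on the max-norm [SS05]. The best bound we know for max-norm constrained least squares is that of Foygel and Srebro [FS11], based on [SST10]. Without noise it needs $d\log^3(1/\varepsilon)/\varepsilon$ samples. Lemma 7 includes the matrix case and lowers the exponent of the logarithm from three to one, which is optimal.

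The proof of Lemma 7 draws on several earlier ideas.

- The potential $\log\det(I+M)$ was used by Christiano [Chr14] in online learning.
- Telescoping a convex functional across scales underlies Talagrand's ellipsoid theorem [Tal14] and van Handel's interpolation method [vH18].
- Comparing level sets one scale at a time appears in work on restricted isometries [Bou14, HR16].

The closest analogue of the lemma is the recent result of Burstein, Iosevich and Krause [BIK26]. They use an entropy descent argument to save a logarithm for subsampled Fourier matrices.

## 4 Recovery Guarantees

From now on we allow noisy observations $o_t=T^\star(t)+\xi_t$. The errors $\xi_t$ are arbitrary and may depend on $\Omega$, and we put $\sigma^2=P_\Omega\xi^2$. We also relax the notion of a local minimum.

**Definition.** For $\tau\in[0,1]$, a point $U$ is *$\tau$-stationary* if
$$\|\nabla f(U)\|_F\le\tau\alpha^{3/2}/\sqrt d\qquad\text{and}\qquad\nabla^2f(U)\succeq-(\tau\alpha/d)\,I.$$

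Since $f$ is twice continuously differentiable, every local minimum is $0$-stationary. Let $\Delta$ be the largest number of observed triples that involve the same row of $U$. Then $m/d\le\Delta\le m$.

**Theorem 3 (Full form of Theorem 1).** *Fix any kernel and any $T^\star$ as in Section 2. With probability at least $1-e^{-d}$ over $\Omega$, the following holds for all $R\ge1$, $\lambda_1\ge0$, $\lambda_2\ge\Delta/m$, $0\preceq C\preceq\lambda_1I$ and all noise vectors. Every $\tau$-stationary point of $f$ satisfies*
$$\mathrm{err}(U)\lesssim\alpha^2\Big(\frac1R+\frac dm\log\frac{em}d+\tau\Big)+\lambda_1d\alpha+\sigma^2 .$$

Theorem 1 is the case $\tau=\sigma=0$. Theorem 3 also covers the exact parameters of [ZSCL19], which are $\lambda_1=\alpha/\sqrt{dm}$ and $\lambda_2=2\sqrt{d/m}$. Indeed, a Chernoff bound gives $\Delta\le2\sqrt{dm}$ with high probability. With those parameters, their conclusion holds as soon as $m\ge d/\varepsilon^2$ and $R\ge1/\varepsilon$.

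**Theorem 4 (Full form of Theorem 2).** *There is an absolute constant $c$ with the following property. Suppose that $K$ has zero diagonal, $\xi=0$ and $0<\varepsilon\le1/2$. Take $\lambda_1=\alpha\varepsilon/d$, $\lambda_2\ge1$ and $C=0$. If*
$$m\ge c\,d\log(1/\varepsilon)/\varepsilon^2\qquad\text{and}\qquad R\ge c\,r\log^2(1/\varepsilon),$$
*then with probability at least $1-2e^{-d}$, every $\tau$-stationary point with $\tau\le\varepsilon^{3/2}/2$ has $\mathrm{err}(U)\lesssim\alpha^2\varepsilon$.*

Theorem 2 follows by applying Theorem 4 to the representation (2), with $7\alpha$ in place of $\alpha$.

**Proof overview.** Fix a unit vector $w\in\mathbb R^R$, and try to improve $U$ by inserting a column of $U^\star$ along $w$. Summed over the columns, the gain is proportional to $f(U)$. The cost is the interference between $w$ and the current embeddings. At a stationary point, $f(U)$ is therefore bounded by the least interference over all $w$.

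Averaging over $w$ gives interference $O(1/R)$, which is what Theorem 3 needs. For Theorem 4 we use the gradient condition to show that only $O(r\log^2(1/\varepsilon))$ directions carry variance $\varepsilon$ or more. In both cases a uniform generalization bound finishes the proof.

**Local optimality.** Let $\delta_i=(\|u_i\|-1)_+$ and $W(t)=\sum_{a=1}^3(1+\delta_{t_a})^2$. All four terms of $f$ are nonnegative, and $\lambda_2\ge\Delta/m\ge1/d$. Hence
$$P_\Omega\sum_a\delta_{t_a}^4\le f(U),\qquad P\sum_a\delta_{t_a}^4\le f(U). \tag{3}$$
By Cauchy–Schwarz, it follows that
$$P_\Omega W\le6+4\sqrt{f(U)},\qquad \|U\|_F^2/d\le PW\le 6+4\sqrt{f(U)} . \tag{4}$$
For a unit vector $w$, define $\theta_i=\langle u_i,w\rangle/(1+\delta_i)\in[-1,1]$. The *interference* of $w$ is
$$J(w)=P_\Omega\Big[W(t)\sum_a\theta_{t_a}^2\Big].$$

**Lemma 5.** *Let $\Omega$ be arbitrary and $\lambda_2\ge\Delta/m$. Every $\tau$-stationary point satisfies*
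$$f(U)\lesssim J(w)+\lambda_1d+\sigma^2+\tau\quad\text{for every unit vector }w. \tag{5}$$
*Consequently,*
$$f(U)\lesssim 1/R+\lambda_1d+\sigma^2+\tau. \tag{6}$$

*Proof.* Put $w_i=w$ if $\|u_i\|\le1$, and $w_i=w-\theta_iu_i/\|u_i\|$ otherwise. In the second case $w_i$ is the projection of $w$ onto $u_i^\perp$. For all $i,j$,
$$\|w_i\|\le1,\qquad|1-\langle w_i,w_j\rangle|\le\tfrac32(\theta_i^2+\theta_j^2),\qquad|\langle u_j,w_i\rangle|\le(1+\delta_j)(|\theta_i|+|\theta_j|). \tag{7}$$
For $l\in[r]$, let $V_l\in\mathbb R^{3d\times R}$ have rows $U^\star_{il}w_i$. Then $\sum_l\|V_l\|_F^2\le3d$. We bound the contribution of each part of $f$ to
$$S=\sum_{l=1}^r\nabla^2f(U)[V_l,V_l]-\langle\nabla f(U),U\rangle .$$

*The squared loss.* Let $E=T_U-o$ on $\Omega$, and let
$$D_l(t)=\langle A_t,UV_l^\top+V_lU^\top\rangle=2\sum_{a,b}K_{ab}U^\star_{t_bl}\langle u_{t_a},w_{t_b}\rangle .$$
Since $T_{U+sV_l}=T_U+sD_l+s^2T_{V_l}$, the loss contributes
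$$2P_\Omega\sum_lD_l^2+4P_\Omega\Big[E\Big(\sum_lT_{V_l}-T_U\Big)\Big].$$
Cauchy–Schwarz, $\|u_i^\star\|\le1$ and (7) give
$$\sum_lD_l(t)^2\le36\sum_{a,b}\langle u_{t_a},w_{t_b}\rangle^2\lesssim W(t)\sum_a\theta_{t_a}^2 .$$
The matrix $\sum_lV_lV_l^\top$ has entries $\langle u_i^\star,u_j^\star\rangle\langle w_i,w_j\rangle$. By (7), $\sum_lT_{V_l}=T^\star+\zeta$ with $\zeta(t)^2\lesssim\sum_a\theta_{t_a}^2$. Moreover $T^\star-T_U=-\xi-E$ on $\Omega$, and
$$4E(\zeta-\xi-E)\le-2E^2+2(\zeta-\xi)^2.$$
So the loss contributes at most $-2P_\Omega E^2+O(J(w)+\sigma^2)$.

*The quadratic terms.* Let $\Lambda=\lambda_1I+C\preceq2\lambda_1I$. These terms contribute
$$2\sum_l\langle\Lambda,V_lV_l^\top\rangle-2\langle\Lambda,UU^\top\rangle\le12\lambda_1d-2\langle\Lambda,UU^\top\rangle .$$

*The row penalty.* Rows with $\|u_i\|\le1$ contribute nothing. For any other row, the second derivative of $(\|u\|-1)^4$ at $u_i$ along a vector $v\perp u_i$ is $4\delta_i^3\|v\|^2/\|u_i\|$. That row therefore contributes at most
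$$\lambda_2\big(4\delta_i^3-4\delta_i^3(1+\delta_i)\big)=-4\lambda_2\delta_i^4.$$

Adding the three bounds gives
$$S\le-2f(U)+O\big(J(w)+\lambda_1d+\sigma^2\big).$$
On the other hand, stationarity and (4) give
$$S\ge-3\tau-\tau\|U\|_F/\sqrt d\ge-9\tau-4\tau\sqrt{f(U)}\ge-13\tau-f(U).$$
This proves (5).

As $w$ runs over an orthonormal basis of $\mathbb R^R$, the values of $\theta_i^2$ sum to at most $1$ for each $i$. By (4), some basis vector has $J(w)\le3\big(6+4\sqrt{f(U)}\big)/R$. Substitute this into (5) and absorb the term $\sqrt{f(U)}/R$ by the AM–GM inequality. This gives (6). ∎

**A direction of low interference.** For kernels with zero diagonal, weight decay forces the spectrum of a stationary point to decay quickly.

**Lemma 6.** *In the setting of Theorem 4, the following holds with probability at least $1-e^{-d}$. For every $\tau$-stationary point with $\tau\le\varepsilon^{3/2}/2$, there is a unit vector $w$ with $J(w)\lesssim\varepsilon$.*

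**Generalization.** Let $M^\star=U^\star U^{\star\top}$, and define
$$\mathcal G=\{M\in\mathbb R^{3d\times3d}:M\succeq0,\ M_{ii}\le4\text{ for all }i\},\qquad h_M(t)=\langle A_t,M-M^\star\rangle .$$
A two-sided bound on $|Ph_M^2-P_\Omega h_M^2|$, as used in [ZSCL19], leads to the rate $\sqrt{d/m}$. We instead prove a one-sided bound that loses a constant factor.

**Lemma 7.** *With probability at least $1-e^{-d}$, every $M\in\mathcal G$ satisfies*
$$Ph_M^2\lesssim P_\Omega h_M^2+\rho .$$
*This holds for sampling with or without replacement.*

Appendix A proves Lemma 7 and Theorem 3. Appendix B proves Lemma 6 and Theorem 4.

**Polynomial time algorithms.** Because approximate stationarity suffices, local search finds a point covered by our theorems.

**Corollary 8.** *Let $\xi=0$, $\lambda_1\le\alpha$, $\lambda_2=1$ and $0<\tau\le1$. Starting from $U=0$, a $\tau$-stationary point is reached after $O(d^3/\tau^3)$ gradient or negative curvature steps.*

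*Proof.* With $\alpha=1$ we have $f(0)\le81$. On the set $\{f\le81\}$, all rows have norm at most $4$ and $\|\nabla f\|_F\lesssim1$. Within distance $1$ of this set, the second and third derivatives of $f$ have operator norm $O(1)$.

If $\|\nabla f\|_F>\tau/\sqrt d$, a gradient step with a small constant step size lowers $f$ by $\Omega(\tau^2/d)$. If the Hessian has an eigenvalue below $-\tau/d$, orient its eigenvector to have nonpositive inner product with the gradient. A step of length $c\tau/d$ along it, with $c$ small, lowers $f$ by $\Omega(\tau^3/d^3)$. The claim follows because $f\ge0$. ∎

## 5 Lower Bounds

We now show that the terms $1/R$ and $\rho$ in Theorem 3 are both needed.

**Proposition 9.** *Consider the pairwise kernel with exact observations, and let $n=m/d$.*

*(a) If $2R+4\le\min\{r,d\}$, there is a $T^\star$ for which every $U$ of width $R$ has $\mathrm{err}(U)\ge\alpha^2/(16(R+2))$.*

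*(b) If $m\le d^2/2$, every estimator has expected mean squared error at least $\alpha^2/(8n)$ on some $T^\star$ with $r=1$.*

*(c) Suppose $3d\le m\le d^2/8$, $R\ge16n/\log n$, $\lambda_1=0$ and $T^\star=0$. With probability at least $1/3$, $f$ has a global minimum with $\mathrm{err}(U)\ge\alpha^2\log(n)/(64n)$.*

*Proof.* (a) Let $q=2R+4$, and choose $q$ disjoint groups of $\lfloor d/q\rfloor$ indices. For $i$ in group $l$, let $x_i^\star=y_i^\star$ be the $l$-th standard basis vector. Set all other true embeddings to zero.

For each $k$, the matrix $T^\star(\cdot,\cdot,k)$ has $q$ singular values that are at least $d/(2q)$. The matrix $T_U(\cdot,\cdot,k)$ has rank at most $R+2=q/2$. The Eckart–Young theorem gives $\mathrm{err}(U)\ge(q/2)/(2q)^2=1/(8q)$.

(b) Let $b=\lfloor d^2/(2m)\rfloor\ge1$. Take independent random signs $x_i^\star$, and put $y_j^\star=\mathbf 1\{j\le b\}$ and $z_k^\star=0$. The block $\{i\}\times[b]\times[d]$ contains $mb/d^2\le1/2$ samples on average, so it is unobserved with probability at least $1/2$.

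In that event the data are independent of $x_i^\star$, and each entry of the block has expected squared error at least $1$. The expected mean squared error is thus at least $b/(2d)\ge d/(8m)$. Some fixed choice of signs is at least as hard as this average.

(c) Let $b=\lfloor d\log(n)/(8n)\rfloor\ge1$ and $q=\lfloor d/b\rfloor$. Then $\sqrt n\le q\le R$. Choose disjoint sets $G_1,\dots,G_q\subseteq[d]$ of size $b$. Each block $\{i\}\times G_l\times[d]$ is unobserved with probability
$$\prod_{s=0}^{m-1}\Big(1-\frac{bd}{d^3-s}\Big)\ge\Big(1-\frac{2b}{d^2}\Big)^m\ge e^{-4bm/d^2}\ge n^{-1/2}.$$
Conditioning on one block being unobserved can only lower this probability for a disjoint block. So for fixed $i$, the number $N$ of unobserved blocks satisfies $\mathbb EN\ge1$ and $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$. The second moment method gives $\Pr(N>0)\ge1/2$. Hence, with probability at least $1/3$, at least $d/4$ indices $i$ have an unobserved block.

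For each such $i$, pick an unobserved block $\{i\}\times G_l\times[d]$ and let $x_i$ be the $l$-th standard basis vector. For every $l$ and $j\in G_l$, let $y_j$ be the $l$-th standard basis vector. Set all other rows to zero. Then $f(U)=0$, while $\mathrm{err}(U)\ge b/(4d)\ge\log(n)/(64n)$. ∎

## 6 Conclusions and Future Work

With small weight decay, local minima of the standard objective for quadratic tensors have normalized error $O(1/R+(d/m)\log(em/d))$, and neither term can be improved in general. At the sample size of [ZSCL19], a width nearly linear in the true rank is enough.

Three questions remain open.

1. Our near-optimal sample size and near-linear width come from different theorems. We do not know whether $m=\tilde O(d/\varepsilon)$ and $R=\tilde O(r)$ suffice together.
2. Proposition 9(c) takes $\lambda_1=0$, so a well-chosen positive weight decay might remove the last logarithm.
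3. Corollary 8 gives only a polynomial number of steps. It does not explain the fast convergence of alternating least squares observed in [ZSCL19].

## Appendix A. Proofs of Lemma 7 and Theorem 3

We use the following comparison between the two sampling models.

**Fact 10** ([Hoe63, Theorem 4]; see [GN10] for the vector case). *Draw $m$ members of a finite family of vectors uniformly, and apply a convex function to their sum. The expectation under sampling without replacement is at most the expectation under sampling with replacement.*

### Proof of Lemma 7

Let $p=\log(em/d)\ge1$, and let $\gamma_j=45\cdot2^{-j}$ for integers $j$. Note that $|h_M|\le\gamma_0$ for all $M\in\mathcal G$. In Steps 1–3, $\nu$ is an arbitrary probability measure on $[d]^3$, and distances refer to the pseudometric
$$\mathrm{dist}(M,M')=\|h_M-h_{M'}\|_{L_p(\nu)}.$$

Define the convex function $\Psi(M)=-\frac12\log\det(I+M)$. On $\mathcal G$ it takes values in $[-6d,0]$, since $\log\det(I+M)\le\operatorname{tr}M\le12d$. Its Bregman divergence is a Kullback–Leibler divergence:
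$$D(M\|M')=\Psi(M)-\Psi(M')-\langle\nabla\Psi(M'),M-M'\rangle=\mathrm{KL}\big(\mathcal N(0,I+M)\,\|\,\mathcal N(0,I+M')\big).$$
If $M'$ minimizes $\Psi$ over a convex subset of $\mathcal G$ containing $M$, then $\langle\nabla\Psi(M'),M-M'\rangle\ge0$. In that case
$$D(M\|M')\le\Psi(M)-\Psi(M'). \tag{8}$$

**Step 1: covering a divergence ball.** We claim that for $M'\in\mathcal G$, $\beta\ge0$ and $0<\gamma\le\gamma_0$, the set $\{M\in\mathcal G:D(M\|M')\le\beta\}$ contains a $\gamma$-net $F$ with
$$\log|F|\lesssim1+p\beta/\gamma^2. \tag{9}$$

It suffices to prove (9) for every finite subset $F$ with pairwise distances greater than $\gamma$, since a maximal such subset is a net. Pick $M\in F$ uniformly, draw $g_1,\dots,g_N$ independently from $\mathcal N(0,I+M)$, and put $\hat M=\frac1N\sum_sg_sg_s^\top-I$.

Given $M$, each entry of $\hat M-M$ is an average of $N$ independent centered variables with sub-exponential norm $O(1)$. By Bernstein's inequality, its $L_p$ norm is $O(\sqrt{p/N}+p/N)$. Each value of $h_{\hat M}-h_M$ combines nine such entries. So for $N=\lceil cp/\gamma^2\rceil$ with $c$ large,
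$$\mathbb E\,\mathrm{dist}(\hat M,M)\le\big(\mathbb E\,\mathrm{dist}(\hat M,M)^p\big)^{1/p}\le\gamma/4 .$$
By Markov's inequality, the member of $F$ nearest to $\hat M$ is $M$ with probability at least $1/2$.

The mutual information between $M$ and $(g_1,\dots,g_N)$ is at most $N\max_{M\in F}D(M\|M')\le N\beta$. Fano's inequality gives $\frac12\log|F|\le N\beta+\log2$, which proves (9).

**Step 2: a tree of approximations.** We build a countable rooted tree. Each node $v$ carries a matrix $M_v\in\mathcal G$ and a length $\ell(v)\ge0$. The root has depth $0$, matrix $M^\star$ and length $0$.

For a node $v$ of depth $j$, let $M_v'$ minimize $\Psi$ over the compact convex set
$$\{M\in\mathcal G:\mathrm{dist}(M,M_v)\le2\gamma_j\}.$$
For each integer $b\ge1$, take a $\gamma_{j+2}$-net of
$$\{M\in\mathcal G:D(M\|M_v')\le b\gamma_j^2/p\}.$$
By (9), we may take it to have at most $e^{c_1b}$ points, where $c_1$ is an absolute constant. Each point becomes a child of $v$, with length $\ell(v)+(c_1+2)b$.

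Since $\sum_{b\ge1}e^{-2b}\le1/2$, the sum of $e^{-\ell(v)}$ over nodes of depth $j$ is at most $2^{-j}$. Thus
$$\sum_ve^{-\ell(v)}\le2. \tag{10}$$

**Step 3: every matrix has a short path.** We claim that for each $M\in\mathcal G$ there is a path $v_0,v_1,\dots$ from the root with
$$\mathrm{dist}(M,M_{v_j})\le\gamma_j\ \text{ for all }j\ge0,\qquad\sum_{j\ge0}\gamma_j^2\,\ell(v_j)\lesssim pd. \tag{11}$$

Let $\psi_j$ be the minimum of $\Psi$ over the points of $\mathcal G$ within distance $\gamma_j$ of $M$, and let $M^{(j)}$ attain it. The sequence $\psi_j$ is nondecreasing and lies in $[-6d,0]$. So the numbers $\beta_j=\psi_{j+2}-\psi_{j-2}$ are nonnegative, and $\sum_{j\ge0}\beta_j\le24d$.

The root is within distance $\gamma_0$ of $M$. Suppose that $v=v_j$ has been chosen. Then $M^{(j+2)}$ is within $\gamma_{j+2}+\gamma_j\le2\gamma_j$ of $M_v$, so it lies in the set over which $M_v'$ minimizes $\Psi$. Also $M_v'$ is within $3\gamma_j\le\gamma_{j-2}$ of $M$, so $\Psi(M_v')\ge\psi_{j-2}$. By (8),
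$$D(M^{(j+2)}\|M_v')\le\beta_j .$$
Let $b_j=1+\lfloor p\beta_j/\gamma_j^2\rfloor$. The net with index $b_j$ has a point within $\gamma_{j+2}$ of $M^{(j+2)}$, and hence within $\gamma_{j+1}$ of $M$. Take that child as $v_{j+1}$. Then
$$\sum_j\gamma_j^2\ell(v_j)=(c_1+2)\sum_ib_i\sum_{j>i}\gamma_j^2\lesssim\sum_i(\gamma_i^2+p\beta_i)\lesssim pd,$$
which proves (11).

**Step 4: comparing two samples.** Let $t^{(1)},\dots,t^{(m)}$ and $\tilde t^{(1)},\dots,\tilde t^{(m)}$ be independent uniform triples. For $S\subseteq[d]^3$, let $N(S)$ and $\tilde N(S)$ count the members of the two samples that lie in $S$.

Condition on the unordered pairs $\{t^{(l)},\tilde t^{(l)}\}$, and build the tree for the empirical measure $\nu$ of all $2m$ triples. The only remaining randomness is an independent fair swap within each pair. For every fixed $S$,
$$\mathbb E\exp\big(\tfrac12(\tilde N(S)-3N(S))\big)\le1.$$
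Indeed, a pair with zero, one or two members in $S$ contributes a factor $1$, $\frac12(e^{1/2}+e^{-3/2})<1$ or $e^{-1}$, respectively.

For a node $v$ of depth $j$, let $S_v=\{t:|h_{M_v}(t)|>4\gamma_j\}$. Define
$$\Xi=\sum_v\exp\big(-\ell(v)+\tfrac12(\tilde N(S_v)-3N(S_v))\big).$$
By (10), $\mathbb E\,\Xi\le2$. Each summand is at most $\Xi$, so every node satisfies
$$\tilde N(S_v)\le3N(S_v)+2\ell(v)+2\log\Xi. \tag{12}$$

Fix $M\in\mathcal G$ and its path from (11). By Markov's inequality, at most $2m\cdot3^{-p}\le2d$ of the $2m$ triples have $|h_M-h_{M_{v_j}}|>3\gamma_j$. For every other triple $t$, the condition $|h_M(t)|>7\gamma_j$ implies $t\in S_{v_j}$, and $t\in S_{v_j}$ implies $|h_M(t)|>\gamma_j$. So (12) gives
$$\tilde N(|h_M|>7\gamma_j)\le3N(|h_M|>\gamma_j)+6d+2\ell(v_j)+2\log\Xi. \tag{13}$$

For $|x|\le\gamma_0$ we have
$$\sum_{j\ge0}\gamma_j^2\,\mathbf 1\{|x|>7\gamma_j\}\ge\frac{x^2}{196},\qquad\sum_{j\ge0}\gamma_j^2\,\mathbf 1\{|x|>\gamma_j\}\le\frac43x^2 .$$
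Multiply (13) by $\gamma_j^2$, sum over $j\ge0$, and use (11). With $c_2=\sum_{j\ge0}\gamma_j^2$, we obtain
$$\sum_lh_M(\tilde t^{(l)})^2-784\sum_lh_M(t^{(l)})^2\le O(pd)+392\,c_2\log\Xi\qquad\text{for all }M\in\mathcal G .$$

**Step 5: removing the second sample.** Let $c_3=1/(392c_2)$. Multiply the last inequality by $c_3$, take the supremum over $M$, exponentiate, and take expectations. Jensen's inequality, applied to the second sample, gives
$$\mathbb E\exp\Big(c_3\sup_{M\in\mathcal G}\Big[m\,Ph_M^2-784\sum_lh_M(t^{(l)})^2\Big]\Big)\le2e^{O(pd)}.$$
The integrand is a convex function of the sum of the indicator vectors of the sampled triples. By Fact 10, the same bound holds for sampling without replacement.

By Markov's inequality, the supremum is $O(pd)$ with probability at least $1-e^{-d}$. Dividing by $m$ and using $pd/m=\rho$ completes the proof. ∎

### Proof of Theorem 3

Work on the event of Lemma 7. Obtain $\bar U$ from $U$ by rescaling every row of norm greater than $2$ to have norm $2$. Then $\bar U\bar U^\top\in\mathcal G$.

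If $T_U(t)\ne T_{\bar U}(t)$, then $\delta=\max_a\delta_{t_a}$ exceeds $1$, and both entries have absolute value at most $9(1+\delta)^2\le36\delta^2$. Therefore
$$(T_U(t)-T_{\bar U}(t))^2\lesssim\sum_a\delta_{t_a}^4\qquad\text{for every }t.$$
By (3), both $P(T_U-T_{\bar U})^2$ and $P_\Omega(T_U-T_{\bar U})^2$ are $O(f(U))$. Also $P_\Omega(T_U-T^\star)^2\le2f(U)+2\sigma^2$. Applying Lemma 7 to $\bar U\bar U^\top$ now gives, for every $U$,
$$\mathrm{err}(U)\lesssim f(U)+P_\Omega(T_{\bar U}-T^\star)^2+\rho\lesssim f(U)+\sigma^2+\rho. \tag{14}$$
Combining (14) with (6) proves the theorem. ∎

## Appendix B. Proofs of Lemma 6 and Theorem 4

Up to sampling error, the gradient condition is a matrix equation with a low-rank right-hand side. Solutions of such equations often have quickly decaying singular values [BT17]. We give a direct argument that tolerates the sampling error. It uses Grothendieck's inequality in the following form, as in [SS05].

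**Fact 11.** *If $a_1,\dots,a_d,b_1,\dots,b_d$ are vectors of norm at most $1$, then the matrix with entries $\frac12\langle a_i,b_j\rangle$ is a convex combination of rank-one sign matrices.*

### Proof of Lemma 6

By taking $c$ large in Theorem 4, we may assume that $\rho\le c_0\varepsilon^2$ for any prescribed absolute constant $c_0>0$.

**Step 1: the sampling event.** With probability at least $1-e^{-d}$, all functions $\phi_1,\phi_2,\phi_3:[d]\to[-1,1]$ satisfy
$$\big|(P_\Omega-P)[\phi_1(i)\phi_2(j)\phi_3(k)]\big|\lesssim\sqrt\rho\,\|\phi_1\|_{L_2}\|\phi_2\|_{L_2}\|\phi_3\|_{L_2}+\rho. \tag{15}$$

To see this, round all values toward zero to multiples of $d/m$. This changes the product by at most $3d/m\le3\rho$ and increases none of the norms. There are at most $(3m/d)^{3d}=e^{O(m\rho)}$ rounded triples of functions. For each of them, the product is bounded by $1$ and has second moment $\prod_a\|\phi_a\|_{L_2}^2$. Bernstein's inequality, which holds without replacement by Fact 10, and a union bound give (15). We work on this event from now on.

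Let $U$ be $\tau$-stationary, and put $E=T_U-T^\star$ on all of $[d]^3$. By (6), $f(U)\lesssim1$. Since $\lambda_2\ge1$, every row of $U$ has norm $O(1)$.

The kernel has zero diagonal, so Fact 11 expresses $E$ as a linear combination of products of three sign functions, one for each mode. The absolute values of the coefficients sum to $O(1)$. Apply (15) to each product. If $\phi$ and $\chi$ are functions of two different modes, both bounded by $O(1)$, we get
$$\big|(P_\Omega-P)[E\phi\chi]\big|\lesssim\sqrt\rho\,\|\phi\|_{L_2}\|\chi\|_{L_2}+\rho. \tag{16}$$

**Step 2: the gradient condition.** Consider the first block $X$, and define
$$\Sigma=\frac1d\sum_{i=1}^dx_ix_i^\top,\qquad\Gamma=\sum_{i=1}^d\Big(\lambda_1+\frac{2\lambda_2\delta_i^3}{1+\delta_i}\Big)x_ix_i^\top,\qquad q_{jk}=2K_{12}y_j+2K_{13}z_k .$$
Since $\lambda_1=\varepsilon/d$, we have $\Gamma\succeq\varepsilon\Sigma$. Also
$$T_U(i,j,k)=\langle x_i,q_{jk}\rangle+2K_{23}\langle y_j,z_k\rangle.$$
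Differentiating $f$ with respect to $X$ gives
$$\tfrac12X^\top\nabla_Xf=\Gamma+P_\Omega\big[E\,x_iq_{jk}^\top\big]. \tag{17}$$
The left side and the last term both have operator norm $O(1)$. Hence $\|\Gamma\|\lesssim1$.

**Step 3: splitting the spectrum.** Cover the eigenvalues of $\Sigma$ that are at least $\varepsilon$ by $O(\log(1/\varepsilon))$ disjoint intervals $[s,3s/2)$ with $s\ge\varepsilon$. Fix one interval, and let $\mathcal P$ be the corresponding spectral subspace.

The compression $\Gamma_{\mathcal P}$ of $\Gamma$ to $\mathcal P$ has eigenvalues between $\varepsilon s\ge\varepsilon^2$ and $O(1)$. Cover them by $O(\log(1/\varepsilon))$ disjoint intervals $[g,3g/2)$ with $g\ge\varepsilon s$. Fix one interval, and let $\mathcal Q\subseteq\mathcal P$ be the corresponding spectral subspace of $\Gamma_{\mathcal P}$.

For $v\in\mathcal Q$, put $\tilde v=s(\Sigma|_{\mathcal P})^{-1}v\in\mathcal P$. If $\|v\|=1$, then $\|\tilde v\|\le1$, $\|\tilde v-v\|\le1/3$ and $\tilde v^\top\Sigma\tilde v\le s$. Moreover,
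$$\tilde v^\top\Gamma v=\tilde v^\top\Gamma_{\mathcal P}v\ge g-\frac13\cdot\frac{3g}2\ge\frac{\varepsilon s}2. \tag{18}$$

**Step 4: each subspace $\mathcal Q$ has dimension at most $r+2$.** Suppose otherwise. To each $v\in\mathcal Q$ associate the functions
$$\phi(i)=\langle\tilde v,x_i\rangle,\qquad\chi_2(j)=2K_{12}\langle v,y_j\rangle,\qquad\chi_3(k)=2K_{13}\langle v,z_k\rangle .$$
They depend linearly on $v$. So some unit vector $v\in\mathcal Q$ satisfies the $r+2$ linear equations
$$\sum_i\phi(i)=0,\qquad\sum_i\phi(i)x_i^\star=0,\qquad\sum_j\chi_2(j)=0 .$$
Let $\chi(j,k)=\chi_2(j)+\chi_3(k)=\langle v,q_{jk}\rangle$, and let $H=P\chi^2$. The third equation gives $H=\|\chi_2\|_{L_2}^2+\|\chi_3\|_{L_2}^2$.

For fixed $j$ and $k$, the entry $T^\star(i,j,k)$ is an affine function of $x_i^\star$. The first two equations therefore give
$$\frac1d\sum_i\phi(i)E(i,j,k)=\langle\Sigma\tilde v,q_{jk}\rangle=s\,\chi(j,k).$$
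Thus $P[E\phi\chi]=sH$. Apply (16) to $\chi_2$ and to $\chi_3$, using $\|\phi\|_{L_2}^2\le s$. For absolute constants $c_4$ and $c_5$,
$$P_\Omega[E\phi\chi]\ge sH-c_4\big(\sqrt{\rho sH}+\rho\big)\ge-c_5\rho. \tag{19}$$

Multiply (17) by $\tilde v^\top$ on the left and by $v$ on the right. By (18) and (19),
$$\frac{\varepsilon s}2-c_5\rho\le\frac12\|X\tilde v\|\,\|\nabla_Xf\|_F\le\frac12\sqrt{ds}\cdot\frac{\tau}{\sqrt d}\le\frac{\varepsilon s}4,$$
where the last step uses $\tau\le\varepsilon^{3/2}/2$ and $s\ge\varepsilon$. Hence $\varepsilon^2\le\varepsilon s\le4c_5\rho$. This is a contradiction once $c_0<1/(4c_5)$.

**Step 5: choosing $w$.** By Steps 3 and 4, $\Sigma$ has $O(r\log^2(1/\varepsilon))$ eigenvalues that are at least $\varepsilon$. By symmetry, so do $Y^\top Y/d$ and $Z^\top Z/d$. When $c$ is large, $R$ exceeds the total number of these eigenvalues. So there is a unit vector $w$ orthogonal to all the corresponding eigenvectors.

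For each mode $a$, the function $\omega_a(t)=\langle u_{t_a},w\rangle^2$ depends only on that mode. It is bounded by $O(1)$ and satisfies $P\omega_a\le\varepsilon$, so $P\omega_a^2\lesssim\varepsilon$. By (15),
$$P_\Omega\omega_a\lesssim\varepsilon+\sqrt{\rho\varepsilon}+\rho\lesssim\varepsilon.$$
Finally, $W\lesssim1$ and $\theta_{t_a}^2\le\omega_a(t)$. Therefore $J(w)\lesssim\varepsilon$. ∎

### Proof of Theorem 4

The events of Lemmas 6 and 7 hold together with probability at least $1-2e^{-d}$. Use the vector $w$ from Lemma 6 in (5). Since $\lambda_1d=\varepsilon$, $\sigma=0$ and $\tau\le\varepsilon$, we get $f(U)\lesssim\varepsilon$. Then (14) gives $\mathrm{err}(U)\lesssim\varepsilon+\rho\lesssim\varepsilon$. ∎
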